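# Logarithmic stability implies exactness of the semidefinite relaxation for planar rotation synchronization

Claude

*Autonomous unpublished manuscript*

Theorem 12 of [18] says that the least-squares synchronization estimate moves little when noiseless data are perturbed. The note [11] repairs its proof and makes the bound linear in the perturbation. In [18], this stability is a step towards Proposition 2, which says that the semidefinite relaxation is exact near noiseless data. We ask whether stability is enough by itself, with no ground truth, no noise model and no bound on the noise. This is an instance-by-instance form of the question in [3] of why such relaxations are so often exact.

We answer it for planar rotations, that is, for angular synchronization. Call an estimate *$\gamma$-stable* if it remains optimal when all its residuals are multiplied by any common factor in $[-\gamma,\gamma]$. Let $K$ be the total weight of the measurement graph times its largest effective resistance. An unweighted connected graph on $n$ vertices has $K\le n^3$.

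- No constant $\gamma$ suffices. On large square grids the relaxation can fail at $\gamma=(\frac12-o(1))\log K$ (Theorem 1).
- On every connected weighted graph, and for arbitrary complex measurements, $\gamma\ge\frac12\log K+5$ implies exactness (Theorem 2). The constant $\frac12$ is therefore sharp.
- For measurements of modulus at most one, $K$ can be replaced by the inverse normalized spectral gap, up to a lower-order term. The duality gap per unit weight is then always exponentially small in $\gamma$ (Theorem 3).
- Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method certifies all $(\log n)^{1-\varepsilon}$-stable estimates, for any fixed $\varepsilon\in(0,1)$ (Theorem 4).

Section 6 comments on higher dimensions and on translations.

## 1 Setting up the notation

Fix a connected graph on $n\ge2$ vertices, with oriented edges $e=(i,j)$, weights $w_e>0$ and measurements $A_e\in\mathbb C$. With $\mathbb T$ the unit circle, the estimate $\hat x\in\mathbb T^n$ minimizes

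$$f_A(x)=\sum_e w_e|\bar x_ix_j-A_e|^2=\text{const}-2\sum_e w_e\operatorname{Re}(\bar A_e\,\bar x_ix_j).$$

The relaxation replaces $\bar x_ix_j$ in the last expression by $X_{ij}$, where $X\succeq0$ is Hermitian with unit diagonal. It is *exact* if its only solution is the rank-one matrix given by $\hat x$.

Let $\hat A_e=\hat x_j/\hat x_i$ be the fitted measurements, and put $A(t)=\hat A+t(A-\hat A)$. For $\gamma\ge1$, we say that $\hat x$ is **$\gamma$-stable** if it minimizes $f_{A(t)}$ for all $|t|\le\gamma$. The idea comes from Bilu and Linial [4]. For signs in place of phases, passing to $A(\gamma)$ multiplies the weight of each violated edge by $2\gamma-1$, which is their perturbation of Max-Cut.

Dividing $x_i$ by $\hat x_i$ and $A_e$ by $\hat A_e$, we may assume $\hat x=\mathbf 1$. Set $s_e=w_e(1-\operatorname{Re}A_e)$ and $J_e=w_e\operatorname{Im}A_e$. For $z\in\mathbb C^n$ define

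$$E(z)=\sum_e w_e|z_i-z_j|^2,\qquad P(z)=\sum_e s_e|z_i-z_j|^2,\qquad N(z)=\sum_e J_e\operatorname{Im}(\bar z_iz_j).$$

Expanding the squares gives

$$f_{A(t)}(x)-f_{A(t)}(\mathbf 1)=E(x)-t\big(P(x)+2N(x)\big),\qquad x\in\mathbb T^n.\tag{1}$$

Conjugating $x$ changes the sign of $N$ alone. Hence $\gamma$-stability is equivalent to

$$\gamma\big(|P(x)|+2|N(x)|\big)\le E(x)\qquad\text{for all }x\in\mathbb T^n.\tag{2}$$

Take $x=e^{\mathrm i\epsilon\theta}$ in (2), with $\theta\in\mathbb R^n$, and let $\epsilon\to0$. At first order we get $\sum_eJ_e(\theta_j-\theta_i)=0$. Thus $J$ is a *circulation*, and $N$, like $E$ and $P$, is unchanged when a constant is added to $z$. At second order, treating real and imaginary parts separately, we get

$$\gamma|P(z)|\le E(z)\qquad\text{for all }z\in\mathbb C^n.\tag{3}$$

The usual dual certificate [2, 18] takes the following form.

**Lemma 1.** *If $P+2N\le\vartheta E$ on $\mathbb C^n$ for some $\vartheta<1$, the relaxation is exact. If $P(z)+2N(z)>E(z)$ for some $z$, its value is less than $f_A(\mathbf 1)$.*

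*Proof.* The feasible matrices are $X_{ij}=\sum_k\bar z^k_iz^k_j$ with $\sum_k|z_i^k|^2=1$. As in (1), the value of such a matrix is

$$f_A(\mathbf 1)+\sum_k(E-P-2N)(z^k).\tag{4}$$

In the first case the sum is positive unless every $z^k$ is constant. In the second case take $z^1=\epsilon z$ and $z^2_i=(1-\epsilon^2|z_i|^2)^{1/2}$. The sum is then $\epsilon^2(E-P-2N)(z)+O(\epsilon^4)$. ∎

To compare with [11], note that (1) and (2) give the growth bound

$$f_A(x)-f_A(\mathbf 1)\ge(1-1/\gamma)\,E(x).\tag{5}$$

If all $|A_e|\le1$, then $P\ge0$ and (5) is equivalent to (2). Growth is the property of noiseless data on which Section 4 of [11] rests. For $\gamma>1$, the argument given there shows that a perturbation $\Delta Q$ of the cost matrix moves the estimate by at most

$$\frac{\gamma}{\gamma-1}\cdot\frac{4\sqrt n\,\|\Delta Q\|_2}{\lambda_2(L)}$$

in orbit distance, where $L$ is the graph Laplacian. So a stable estimate obeys the linear bound of [11] around its own noisy data.

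Finally, let $W=\sum_ew_e$, let $R_{\max}$ be the largest effective resistance between two vertices, and put $K=WR_{\max}$. We will use the standard inequality $|z_i-z_j|^2\le R_{\max}E(z)$. We write $\lambda$ for the spectral gap of the normalized Laplacian. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

## 2 A constant amount of stability is not enough

**Theorem 1.** *For all large $M$, there are measurements in $\mathbb T$ on the unweighted grid $\{0,\dots,M\}^2$ for which the estimate is $(\log M-15\log\log M)$-stable and the relaxation has a positive duality gap.*

The grid has $K\asymp M^2\log M$ and $\lambda\asymp M^{-2}$. This level of stability is therefore $\frac12-o(1)$ times each of $\log K$, $\log(1/\lambda)$ and $\log n$.

The example is a lattice version of a superconductor near its first critical field. The proof uses the ball construction of Jerrard [13] and Sandier [19], in the manner of the Jacobian estimate of [14].

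*Proof.* Put $\ell=\log M$ and $h=\frac12(1+10/\ell)$. On the square $[0,M]^2$ let

$$\Psi(\xi)=h\min\{1,\ (\ell/M)\operatorname{dist}(\xi,\text{boundary})\},$$

and let $\Psi=0$ outside it. For large $M$ this function is $(\ell/M)$-Lipschitz. For a unit cell $p$, let $\psi_p$ be the value of $\Psi$ at its center and $\partial p$ its counterclockwise unit circulation. Orient the edges by increasing coordinate, and define

$$J=\sum_p\psi_p\,\partial p,\qquad A_e=\sqrt{1-J_e^2}+\mathrm iJ_e.$$

Then $|J_e|\le\ell/M$, $\|J\|_2\le2\ell$ and $0\le P\le(\ell/M)^2E$.

Let $z_i\in\mathbb C$ be the position of vertex $i$. Each cell has area one, so

$$2N(z)=4\sum_p\psi_p\ge2M^2(1+10/\ell)(1-5/\ell)>2M(M+1)=E(z).$$

By Lemma 1, the relaxation has value less than $f_A(\mathbf 1)$. It remains to prove (2).

Fix $x\in\mathbb T^n$, abbreviate $E=E(x)$, and write $\bar x_ix_j=e^{\mathrm i\alpha_e}$ with $\alpha_e\in(-\pi,\pi]$. Note that $\sum_e\alpha_e^2\le\pi^2E/4$. By Cauchy–Schwarz, $|N(x)|\le2\ell\sqrt E$, which settles the case $E\ge\ell^6$. So assume $E<\ell^6$.

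The circulation of $\alpha$ around a cell $p$ is $2\pi v_p$, for an integer $v_p$ with $|v_p|\le2$. Since $|\alpha_e-\sin\alpha_e|\le\alpha_e^2$,

$$N(x)=2\pi\sum_p\psi_pv_p+O(\ell E/M).\tag{6}$$

Call a cell *bad* if one of its edges has $|\alpha_e|>1/\ell$, and *good* otherwise. Good cells have $v_p=0$. The number of bad cells is $B\le5\ell^2E\le5\ell^8$.

Define a vector field $a$ on each cell as follows. Its horizontal component interpolates linearly between the values of $\alpha$ on the bottom and top edges, and its vertical component between those on the left and right edges. Tangential components agree across edges, and $\operatorname{curl}a=2\pi v_p$ on $p$. By convexity, $\int_p|a|^2\le\frac12\sum_{e\in\partial p}\alpha_e^2$. Therefore

$$\int_{\text{good cells}}|a|^2\le(1+\ell^{-2})E.\tag{7}$$

Place a disc of radius one at the center of each bad cell. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of theirs. Between mergers, let each radius grow at the rate $\rho'=\rho$ about a fixed center. Stop at time $t_0=\ell-14\log\ell$. The radii then sum to $Be^{t_0}\le5M/\ell^6$. The annuli swept out along the way are disjoint and avoid the bad cells.

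Suppose a growing circle of radius $\rho$ lies in the square, and that the $v_p$ inside it sum to $k$. By Stokes' theorem and Cauchy–Schwarz,

$$\oint|a|^2\ge(2\pi k)^2/(2\pi\rho)\ge2\pi|k|/\rho.$$

Call a final disc $\mathcal D$ *inner* if it lies in the square, and let $k_{\mathcal D}$ be the sum of the $v_p$ inside it. At every time, the integers $k$ of the discs inside $\mathcal D$ add up to $k_{\mathcal D}$. Integrating with $d\rho=\rho\,dt$ and using (7), we get

$$2\pi t_0\sum_{\mathcal D\text{ inner}}|k_{\mathcal D}|\le(1+\ell^{-2})E.$$

On each final disc $\Psi$ varies by at most $10/\ell^5$, and it vanishes somewhere on each disc that is not inner. Since $\sum_p|v_p|\le10\ell^2E$,

$$\Big|\sum_p\psi_pv_p\Big|\le h\sum_{\mathcal D\text{ inner}}|k_{\mathcal D}|+\frac{100E}{\ell^3}.$$

Substituting in (6), we find for large $M$ that

$$P(x)+2|N(x)|\le\Big(\frac{(1+10/\ell)(1+\ell^{-2})}{\ell-14\log\ell}+\frac C{\ell^3}\Big)E\le\frac{E}{\ell-15\log\ell}.\qquad∎$$

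## 3 A logarithmic amount is enough

**Theorem 2.** *Let the graph be connected and the measurements be arbitrary complex numbers. If $\hat x$ is $\gamma$-stable and*

$$\gamma\ge\tfrac12\log K+5,$$

*then the relaxation is exact. More generally, for any $\gamma$-stable $\hat x$, the relaxation for $A(t)$ is exact with solution $\hat x$ whenever $|t|\le\gamma/(\frac12\log K+5)$.*

By Lemma 1 and (3), it is enough to deduce from (2) that

$$2\gamma|N(z)|\le\big(\tfrac12\log K+3.9\big)E(z)\qquad\text{for all }z\in\mathbb C^n.\tag{8}$$

The Hessian of $f_A$ at $\mathbf 1$ does not involve $J$, so we must test (2) far from the estimate. Fix a nonconstant $z$. For $a\in\mathbb C$ off the segments $[z_i,z_j]$, put

$$x_i^a=\frac{z_i-a}{|z_i-a|},\qquad\alpha_e(a)=\operatorname{Arg}\frac{z_j-a}{z_i-a}\in(-\pi,\pi).$$

Thus $\alpha_e(a)$ is the phase difference of $x^a$ along $e$. We will average over $a$. Averaging over the center of a radial projection is a classical device in the theory of manifold-valued maps; see [12]. Write

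$$\delta_e=|z_i-z_j|,\qquad\sigma_e(a)=|z_i-a|+|z_j-a|.$$

Edges with $\delta_e=0$ contribute nothing below and are left out of the sums. The symbol $da$ denotes area measure.

**Lemma 2.** *For each edge and each $b\ge\delta_e$,*

$$|\alpha_e|\le\frac{\pi\delta_e}{\sigma_e},\qquad\int_{\mathbb C}|\alpha_e|^3\,da\le C\delta_e^2,\qquad\int_{\sigma_e\le b}(1-\cos\alpha_e)\,da\le\frac\pi2\delta_e^2\log\frac{2b}{\delta_e}.\tag{9}$$

*Moreover, for every circulation $J$,*

$$\int_{\mathbb C}N(x^a)\,da=\int_{\mathbb C}\sum_eJ_e\alpha_e(a)\,da=\pi N(z).\tag{10}$$

*Proof.* Drop the index $e$, and put $p=|z_i-a|$, $q=|z_j-a|$ and $m=(z_i+z_j)/2$. By the law of cosines,

$$\delta^2=(p-q)^2+4pq\sin^2(\alpha/2)\ge\sigma^2\sin^2(\alpha/2).$$

This gives the first bound. The second follows because $\sigma\ge\max\{\delta,2|a-m|\}$.

For the third, use elliptic coordinates $a=m+\frac12(z_j-z_i)\cosh(\mu+\mathrm i\nu)$, with $\mu\ge0$ and $0\le\nu<2\pi$. Then $\sigma=\delta\cosh\mu$, $p-q=\delta\cos\nu$ and $da=pq\,d\mu\,d\nu$. Hence

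$$(1-\cos\alpha)\,da=\tfrac12\delta^2\sin^2\nu\,d\mu\,d\nu.$$

The integral equals $\frac\pi2\delta^2\operatorname{arccosh}(b/\delta)$, which is at most the stated bound.

By linearity, it suffices to prove (10) for the unit circulation around one cycle. Then $\sum_eJ_e\alpha_e(a)$ is $2\pi$ times the winding number about $a$ of the corresponding polygon. The winding number integrates to the signed area of the polygon, which is $N(z)/2$. This is the second equality.

For the first, note that $N(x^a)=\sum_eJ_e\sin\alpha_e(a)$. Each function $\alpha_e-\sin\alpha_e$ is integrable by (9). It is odd under reflection in the line through $z_i$ and $z_j$, so its integral is zero. ∎

Applying (2) under the integral in (10) would give a bound that diverges at infinity. Truncating the integral edge by edge is no better, since we have no bound on the individual $J_e$. The next lemma shows that (2) improves itself when the phases are close together.

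**Lemma 3.** *Assume (2). If $\theta\in\mathbb R^n$ and $\max_i\theta_i-\min_i\theta_i\le b$, then $2\gamma|N(e^{\mathrm i\theta})|\le b\,E(\theta)$.*

*Proof.* Consider

$$G(t)=\frac{2\gamma}{t^2}\sum_eJ_e\sin\big(t(\theta_j-\theta_i)\big).$$

Since $J$ is a circulation, the sum vanishes to third order at $t=0$. So $G$ is entire, has exponential type at most $b$, and satisfies $G(0)=0$. By (2), $|G|\le E(\theta)$ on the real line.

Bernstein's inequality [5, Chapter 11] states that an entire function of exponential type at most $b$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|G'|\le b\sup_{\mathbb R}|G|$. Hence $|G(1)|\le bE(\theta)$. ∎

*Proof of Theorem 2.* By Jung's theorem, a planar set lies in a disc whose radius is its diameter divided by $\sqrt3$. After a translation we may therefore assume that all $|z_i|\le r$, where $r^2=R_{\max}E(z)/3$.

For $|a|\le4r$ we have $\sigma_e(a)\le10r$. By (2) and (9),

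$$\int_{|a|\le4r}2\gamma|N(x^a)|\,da\le\int_{|a|\le4r}E(x^a)\,da\le\pi\sum_ew_e\delta_e^2\log\frac{20r}{\delta_e}.$$

For $|a|>4r$, the vector $x^a$ equals $e^{\mathrm i\theta}$ up to a common phase, where $\theta_i=\operatorname{Arg}(1-z_i/a)$. Here

$$|\theta_i|\le\arcsin\frac r{|a|}\le\frac{1.02\,r}{|a|},\qquad|\theta_i-\theta_j|\le\frac{\delta_e}{|a|-r}.$$

Lemma 3 gives

$$\int_{|a|>4r}2\gamma|N(x^a)|\,da\le E(z)\int_{4r}^\infty\frac{2.04\,r}{\rho}\,\frac{2\pi\rho\,d\rho}{(\rho-r)^2}=1.36\,\pi E(z).$$

Adding the two parts and using (10), we obtain

$$2\gamma|N(z)|\le\sum_ew_e\delta_e^2\log\frac r{\delta_e}+(\log20+1.36)E(z).$$

By Jensen's inequality with weights $w_e\delta_e^2/E(z)$, the sum is at most

$$\tfrac12E(z)\log\frac{r^2W}{E(z)}=\tfrac12E(z)\log\frac K3.$$

Since $\log20+1.36-\frac12\log3<3.9$, this proves (8). ∎

Exactness with solution $\hat x$ for all $|t|\le\gamma$ trivially implies $\gamma$-stability. So, for every instance, the smallest $|t|$ at which the relaxation stops returning $\hat x$ is within a factor $\frac12\log K+5$ of the smallest $|t|$ beyond which $\hat x$ stops being optimal.

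Earlier sufficient conditions bound the size of the noise instead. Deterministic ones compare it with the spectral gap [8, 10, 16]. For example, [16] asks for noise of operator norm $O(\lambda_2(L)/\sqrt n)$, and [10] asks for residual angles of order $\lambda_2(L)$ divided by the maximum degree. The near-optimal condition of [20] concerns Gaussian noise on the complete graph.

The deterministic conditions can miss the truth by a power of $n$. Halve the residuals in the example of Section 2, so that Theorem 2 applies. Some residuals still have size of order $(\log M)/M$, while $\lambda_2(L)\asymp M^{-2}$.

Inequality (8) is related to the logarithmic Grothendieck inequality of [7]. That inequality compares the maxima of one quadratic form over signs and over unit vectors. Exactness requires a comparison of two forms near their common zero, which is what (8) provides.

## 4 Improvement for bounded measurements

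When the measurements are themselves rotations, the threshold can be bounded without reference to the size of the graph.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that all $|A_e|\le1$ and that $\hat x$ is $\gamma$-stable, with $\gamma\ge2$.*

*(a) The relaxation is exact if $\gamma-C\sqrt\gamma\ge\min\{\frac12\log(1/\lambda),\ \log n\}$.*

*(b) In every case, its value is at least $f_A(\hat x)-W\exp(-2\gamma+C\sqrt\gamma)$.*

*Proof.* We keep the notation of Section 3. From $|A_e|\le1$ we get $s_e\ge0$ and $J_e^2\le2w_es_e$. Cauchy–Schwarz and (3) then give

$$\sum_e|J_e|\delta_e^2\le\sqrt{2/\gamma}\,E(z).\tag{11}$$

Call real numbers $(\beta_e)$ *admissible* if $e^{\mathrm i\beta_e}=\bar x_ix_j$ for some $x\in\mathbb T^n$. For these, (2) and $|\beta-\sin\beta|\le|\beta|^3/6$ give

$$2\gamma\Big|\sum_eJ_e\beta_e\Big|\le\sum_ew_e\beta_e^2+\gamma\sum_e|J_e||\beta_e|^3.\tag{12}$$

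Also, $\alpha^2\le2(1-\cos\alpha)+|\alpha|^3$ on $[-\pi,\pi]$. By (9), for $b\ge\delta_e$,

$$\int_{\sigma_e\le b}\alpha_e^2\,da\le\pi\delta_e^2\big(\log(b/\delta_e)+C\big).\tag{13}$$

*The bound in terms of $\lambda$.* Take $\beta_e(a)=\alpha_e(a)+\alpha_e(-a)$, which is admissible, and put $\rho_e=|z_i|+|z_j|$. For $|a|>2\rho_e$ the two terms nearly cancel:

$$|\beta_e(a)|=\Big|\operatorname{Im}\int_{z_i}^{z_j}\frac{2\zeta\,d\zeta}{\zeta^2-a^2}\Big|\le\frac{3\rho_e\delta_e}{|a|^2}.$$

This region contributes at most $C\delta_e^2$ to $\int\beta_e^2\,da$.

For $|a|\le2\rho_e$ we have $\sigma_e(\pm a)\le5\rho_e$, so (13) bounds the integrals of $\alpha_e(\pm a)^2$. Since $\sigma_e(a)+\sigma_e(-a)\ge2\rho_e$, the cross term satisfies

$$|\alpha_e(a)\alpha_e(-a)|\le\frac{\pi^2\delta_e^2}{2\rho_e}\Big(\frac1{\sigma_e(a)}+\frac1{\sigma_e(-a)}\Big).$$

Its integral over this disc is at most $C\delta_e^2$. Altogether,

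$$\int\beta_e^2\,da\le2\pi\delta_e^2\big(\log(\rho_e/\delta_e)+C\big),\qquad\int|\beta_e|^3\,da\le C\delta_e^2.$$

By (10), $\int\sum_eJ_e\beta_e\,da=2\pi N(z)$. Integrating (12) and using (11), we get

$$2\gamma|N(z)|\le\sum_ew_e\delta_e^2\log(\rho_e/\delta_e)+C\sqrt\gamma\,E(z).$$

Put $V(z)=\sum_i\deg(i)|z_i|^2$, with weighted degrees, so that $\sum_ew_e\rho_e^2\le2V(z)$. Jensen's inequality and (3) give

$$\gamma\big(P(z)+2|N(z)|\big)\le\Big(\frac12\log\frac{V(z)}{E(z)}+C_0\sqrt\gamma\Big)E(z)\tag{14}$$

for an absolute constant $C_0$. After subtracting the degree-weighted mean from $z$, we have $V(z)\le E(z)/\lambda$. Lemma 1 now gives the first case of (a).

*The duality gap.* Put $b=\exp(2C_0\sqrt\gamma-2\gamma)$. By (14),

$$(P+2N-E)(z)\le\frac{E(z)}{2\gamma}\log\frac{bV(z)}{E(z)}\le\frac{bV(z)}{2\gamma}.$$

The outer inequality also holds for constant $z$. Since $\sum_kV(z^k)=2W$ in (4), this proves (b).

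*The bound in terms of $n$.* We may assume $\log n\le\gamma$. For fixed $a$ put

$$b_e(a)=\frac{\gamma}{\gamma-1}\Big(|\alpha_e(a)|-\frac{2\pi}{\gamma n}\Big)_+.$$

Around a simple cycle, the signed sum of the $\alpha_e(a)$ is $2\pi k$ for an integer $k$. The cycle has at most $n$ edges. So if $k\ne0$, the sum of the $b_e(a)$ along it is at least $\frac\gamma{\gamma-1}(2\pi|k|-2\pi/\gamma)\ge2\pi|k|$.

The difference constraints $|\alpha_e(a)+\phi_j-\phi_i|\le b_e(a)$ thus have no negative cycle, and shortest-path distances give a solution $\phi$. The numbers $\alpha_e(a)+\phi_j-\phi_i$ are admissible. Since $J$ is a circulation, (12) yields

$$2\gamma\Big|\sum_eJ_e\alpha_e(a)\Big|\le\sum_ew_eb_e(a)^2+\gamma\sum_e|J_e|\,b_e(a)^3.$$

By (9), $b_e(a)=0$ unless $\sigma_e(a)\le\gamma n\delta_e$. Integrating and using (9)–(11) and (13), we obtain

$$2\gamma|N(z)|\le\Big[\Big(\frac\gamma{\gamma-1}\Big)^2\big(\log(\gamma n)+C\big)+C\sqrt\gamma\Big]E(z)\le(\log n+C\sqrt\gamma)E(z).$$

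Together with (3) and Lemma 1, this finishes (a). ∎

By Theorem 1, the constant $\frac12$ in front of $\log(1/\lambda)$ is sharp. In terms of $n$ alone, with arbitrary weights and measurements in $\mathbb T$, the threshold lies between $(\frac12-o(1))\log n$ and $(1+o(1))\log n$.

## 5 No other certificate does much better

A *test* receives an instance and a candidate $\hat x$. It is *sound* if it accepts only global minimizers. Checking that the dual certificate is positive semidefinite is a sound polynomial-time test, and by Section 3 it accepts every $(\frac12\log K+5)$-stable candidate.

**Theorem 4.** *Consider instances with rational measurements in $\mathbb T$ and integer weights bounded by a fixed, sufficiently large polynomial in $n$, so that $\log K=O(\log n)$.*

*(a) Fix $\varepsilon\in(0,1)$. If a sound polynomial-time test accepts every $(\log n)^{1-\varepsilon}$-stable candidate for large $n$, then $\mathrm P=\mathrm{NP}$.*

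*(b) There is $c>0$ for which the same hypothesis at stability $c\log n/\log\log n$ implies that 3SAT instances of size $s$ can be decided in time $s^{O(\log\log s)}$.*

We reduce from *projection games*. Such a game is a bipartite graph with $m$ edges $g=(u,v)$, label sets of size at most $2^D$ on each side ($D\ge1$), and a possibly partial map $\pi_g$ from the labels of $u$ to those of $v$. A labeling satisfies $g$ if $\pi_g$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies. We use two published results.

- Moshkovitz and Raz [17]: for $\eta=\eta(s)>0$, 3SAT of size $s$ reduces to distinguishing value $1$ from value at most $\eta$, for games with $\operatorname{poly}(s,1/\eta)$ edges and $D\le\operatorname{poly}(1/\eta)$. The reduction takes time polynomial in $s$, $1/\eta$ and $2^D$.
- Dinur and Steurer [9]: if a projection game has value at most $\eta$, its $k$-fold parallel repetition has value at most $(4\eta)^{k/4}$. Repetition preserves value $1$ and replaces $m,D$ by $m^k,kD$.

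We first pass to integer equations, adapting the reduction of [1]. Fix an integer $\ell\ge2$. Introduce a variable $y_0$, and variables $y_{u,a}$ and $y_{v,b}$ for all vertices and labels. For each $g=(u,v)$ impose

$$y_{v,b}=\sum_{a:\,\pi_g(a)=b}y_{u,a}\quad\text{for every }b,\qquad\qquad y_0=\sum_by_{v,b}.$$

Any $y_{u,a}$ with $\pi_g(a)$ undefined are summed into a fresh variable. Write each sum as a binary tree of depth at most $D$, with fresh variables at the intermediate nodes. Every equation then has the form $y'+y''=y'''$, where $y'$ or $y''$ may be the constant $0$. At an integer assignment, its *defect* is $|y'+y''-y'''|$ and its *cost* is

$$y'^2+y''^2+y'''^2+\ell\,|y'+y''-y'''|.$$

Let $H_g(y)$ be the total cost of the equations belonging to $g$, and let $H=\sum_gH_g$.

**Lemma 4.** *If the game has value $1$, some $0/1$ solution of all the equations has $y_0=1$ and $H(y)\le4mD$. If it has value at most $\ell^{-4}/2$, then $H(y)\ge m\ell|y_0|/2$ for every integer assignment $y$.*

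*Proof.* In the first case take the indicators of a satisfying labeling. For each $g$, at most $2D$ equations contain a nonzero variable, and each of them has cost $2$.

For the second claim, suppose $H(y)<m\ell|y_0|/2$. Since every $H_g\ge y_0^2$, we have $0<|y_0|<\ell$. More than half of the edges satisfy $H_g<\ell|y_0|<\ell^2$. For such an edge, $y_{u,\cdot}$ and $y_{v,\cdot}$ have supports of size less than $\ell^2$, and the total defect is less than $|y_0|$.

Some label in the first support must project into the second. Otherwise the total defect would be at least $\sum_b|y_{v,b}|+|y_0-\sum_by_{v,b}|\ge|y_0|$. Choosing labels uniformly from the nonempty supports thus satisfies more than an $\ell^{-4}/2$ fraction of the edges in expectation, a contradiction. ∎

Next we realize the variables as winding numbers. Put $M=2^\ell$. Give each variable an oriented cycle of $M$ edges through a common vertex $o$. Give each equation $y'+y''=y'''$ a copy of the grid $\{0,\dots,M\}^2$. Glue its bottom, right and left sides to the cycles of $y'$, $y''$ and $y'''$, in the direction of increasing coordinate. Collapse its top side, and any side belonging to the constant $0$, to $o$.

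The boundary edges of each grid get weight $M$, and its other edges get weight $1$. Delete loops, and merge parallel edges by adding their weights. For $x\in\mathbb T^n$, let $\alpha_e\in(-\pi,\pi]$ be the phase differences. Define the integer assignment $y(x)$ by summing $\alpha_e/2\pi$ around each cycle.

**Lemma 5.** *For every $x\in\mathbb T^n$, $E(x)\ge cH(y(x))$. Conversely, if $y$ is a $0/1$ solution of all the equations, some $x$ has $E(x)\le CH(y)$ and phase differences $2\pi y_0/M$ along the cycle of $y_0$.*

*Proof.* Since $E$ is a sum over the grids, we may work in one grid. We may also replace $|x_i-x_j|^2$ by the comparable quantity $\alpha_e^2$. Put

$$F=M\sum_{\text{boundary}}\alpha_e^2,\qquad k=y'+y''-y'''.$$

Cauchy–Schwarz gives $y'^2+y''^2+y'''^2\le F$ and $|k|\le\sqrt F$. If $F\ge\sqrt M/2$, then $F\ge cM^{1/4}|k|\ge c\ell|k|$, and the first claim follows.

Suppose instead that $F<\sqrt M/2$, and let $r\le\sqrt M$ be a power of two. Cut the grid along all horizontal and vertical lines whose coordinate lies in a uniformly random residue class modulo $r$. This gives rectangles of perimeter at most $4r$, whose winding numbers sum to $k$.

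Consider the sum of $|\alpha_e|$ over the perimeter of one rectangle. Boundary edges of the grid contribute at most $\sqrt{4rF/M}\le\sqrt2$. Edges with $|\alpha_e|<1/(4r)$ contribute at most $1$. So if the rectangle has winding number $k'$, the remaining edges contribute at least $\pi|k'|$.

An interior edge lies on a cutting line with probability $1/r$, and then belongs to two rectangles. Taking expectations,

$$\frac2r\sum_{e\text{ interior},\ |\alpha_e|\ge1/(4r)}|\alpha_e|\ge\pi|k|.$$

Now sum over the values of $r$, of which there are at least $\ell/2$. For a fixed edge, the values $1/r\le4|\alpha_e|$ add up to at most $8|\alpha_e|$. Hence $16\sum_{\text{interior}}\alpha_e^2\ge\pi\ell|k|/2$, which proves the first claim.

For the converse, give the grid point $(Mp,Mq)$ the phase $2\pi\big(y'p(1-q)+y'''q\big)$. Since $y'+y''=y'''$, this winds uniformly along each side, as prescribed by its variable. The definitions on different grids therefore agree. Each phase difference is at most $C(y'+y''')/M$ in absolute value, which gives the bound. ∎

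*Proof of Theorem 4.* Each edge on the cycle of $y_0$ has weight $mM$. Give these edges the measurement $\sqrt{1-\tau^2}+\mathrm i\tau$, and give all other edges the measurement $1$. The candidate is $\mathbf 1$. Then

$$0\le P\le\tau^2E,\qquad N(x)=mM\tau\sum_{e\text{ on the cycle of }y_0}\sin\alpha_e.$$

If the game has value $1$, Lemmas 4 and 5 give an $x$ with

$$E(x)\le C_1mD,\qquad N(x)=mM^2\tau\sin(2\pi/M)\ge4mM\tau,$$

where $C_1$ is absolute. Choose $\tau\in[C_1D/M,\,2C_1D/M]$ of the form $2q/(q^2+1)$ with $q$ an integer, so that the measurements are rational. This is possible because $D/M\to0$ for the parameters below. Then $2N(x)>E(x)$, and by (1) the candidate is not optimal.

If the game has value at most $\ell^{-4}/2$, the same lemmas give $E(x)\ge cm\ell|y_0(x)|$ for every $x$. Using $|\alpha_e-\sin\alpha_e|\le\alpha_e^2$,

$$|N(x)|\le2\pi mM\tau|y_0(x)|+C\tau E(x)\le\frac{CD}{\ell}E(x).$$

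The same bound holds for $P(x)$. By (2), the candidate is $(c\ell/D)$-stable.

A sound test that accepts all candidates at this level of stability therefore distinguishes the two cases. The number of vertices satisfies $2^\ell\le n\le\operatorname{poly}(m,2^D,2^\ell)$, and the weights are $O(n^2)$. It remains to choose the parameters.

For (a), take $\ell=\lceil\log s\rceil$, $\eta=\ell^{-\beta}$ and $k=\lceil20/\beta\rceil$ repetitions, where $\beta>0$ is a small constant. An unsatisfiable formula gives value $O_\beta(\ell^{-5})$, and $D=O_\beta(\ell^{C\beta})$. If $C\beta<\varepsilon$, the reduction is polynomial and $c\ell/D\ge(\log n)^{1-\varepsilon}$ for large $s$.

For (b), take $\ell=\lceil\log s\,\log\log s\rceil$, $\eta=1/16$ and $k=\lceil8\log_2\ell\rceil+2$. An unsatisfiable formula gives value at most $2^{-k/2}\le\ell^{-4}/2$. Now $D=O(\log\ell)$ and $n=2^{\Theta(\ell)}=s^{O(\log\log s)}$, so $\ell/D\ge c\log n/\log\log n$. ∎

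The same reduction rules out polynomial-length optimality certificates for all $(\log n)^{1-\varepsilon}$-stable estimates, unless $\mathrm{NP}=\mathrm{coNP}$.

The closest earlier work is that of Makarychev, Makarychev and Vijayaraghavan [15] on Max-Cut. They show that the relaxation with triangle inequalities is exact at Bilu–Linial stability $O(\sqrt{\log n}\log\log n)$. They also give a lower bound for certifying algorithms, conditional on the hardness of Sparsest Cut.

Theorem 4 leaves a factor of $\log\log n$. It also concerns certification only: we do not know whether less stable estimates can be found efficiently without being certified.

## 6 Higher dimensions and general cost matrices

The logarithm is special to the plane. For $d\ge3$, the random tangent directions of McRae and Boumal [16] give a constant threshold at once. We include the calculation for comparison.

Take the cost $\sum_ew_e\|R_i^TR_j-A_e\|_F^2$ on $SO(d)^n$, with $A_e\in SO(d)$, and normalize the estimate to $R_i=I$. Write $w_eA_e=w_eI-P_e+J_e$, where $P_e\succeq0$ and $J_e$ is skew. For matrices $U_i$ with $d$ columns, define $E(U)$ with Frobenius norms, and put

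$$T(U)=\sum_e\Big[\operatorname{Tr}\big((U_i-U_j)P_e(U_i-U_j)^T\big)+2\operatorname{Tr}(U_iJ_eU_j^T)\Big].$$

Then (1) and (4) hold for the real relaxation of [18], with $T$ in place of $P+2N$. For $d=2$ the two forms coincide on row vectors, so Theorems 1–3 apply to that relaxation as well, after rescaling the cost by a factor of two.

Expanding the stability inequality at the identity shows that $J$ is a circulation and that $\gamma T(\Omega)\le E(\Omega)$ for skew matrices $\Omega_i$. Given row vectors $u_i$, take $\Omega_i=\xi^Tu_i-u_i^T\xi$ with $\xi$ a standard Gaussian row vector. Then

$$\mathbb E\,\Omega_i^T\Omega_j=(d-2)u_i^Tu_j+\langle u_i,u_j\rangle I.$$

Since $\operatorname{Tr}P_e\ge0$, taking expectations gives $\gamma(d-2)T(u)\le2(d-1)E(u)$. So $\gamma>2(d-1)/(d-2)$ implies exactness for $d\ge3$. At $d=2$ this local argument gives nothing, in agreement with Theorem 1.

Finally, consider the planar case of the setting of [11], where the cost matrix need not come from a graph. Such Hermitian matrices arise from planar pose graphs once the translations are eliminated [6]. Let $Q\succeq0$ have kernel spanned by $\mathbf 1$, and suppose that $\mathbf 1$ minimizes $x^*(Q+t\Delta Q)x$ on $\mathbb T^n$ for all $|t|\le\gamma$.

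By first-order optimality, $\Delta Q\mathbf 1$ is real. The matrix $S=\Delta Q-\operatorname{diag}(\Delta Q\mathbf 1)$ is therefore Hermitian with $S\mathbf 1=0$, and $z^*Sz$ has the form $P(z)+2N(z)$ on the complete graph. Give that graph the weights $\|Q\|_2/n$, so that $K=n-1$. On the torus,

$$\gamma|x^*Sx|\le x^*Qx\le E(x),$$

so (2) holds. Inequalities (3) and (8), together with $E(z)\le\frac{\|Q\|_2}{\lambda_2(Q)}z^*Qz$, show that the relaxation for $Q+\Delta Q$ is exact when

$$\gamma\ge\frac{\|Q\|_2}{\lambda_2(Q)}\Big(\frac12\log n+5\Big).$$

We make no claim that the dependence on the condition number is sharp.

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

[2] A. S. Bandeira, N. Boumal, and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming*, 163(1):145–167, 2017.

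[3] A. S. Bandeira, Y. Khoo, and A. Singer. Open problem: Tightness of maximum likelihood semidefinite relaxations. In *COLT*, 2014.

[4] Y. Bilu and N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing*, 21(5):643–660, 2012.

[5] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[6] G. Calafiore, L. Carlone, and F. Dellaert. Pose graph optimization in the complex domain: Lagrangian duality, conditions for zero duality gap, and optimal solutions. arXiv:1505.03437, 2015.

[7] M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 2004.

[8] S. Ding, R. Chen, M. Cao, and Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655, 2026.

[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[10] A. Eriksson, C. Olsson, F. Kahl, and T.-J. Chin. Rotation averaging and strong duality. In *CVPR*, 2018.

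[11] *Error in proof of Theorem 12 of [2]*. Note correcting the paper listed here as [18].

[12] R. Hardt, D. Kinderlehrer, and F.-H. Lin. Stable defects of minimizers of constrained variational principles. *Annales de l'Institut Henri Poincaré C*, 5(4):297–322, 1988.

[13] R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM Journal on Mathematical Analysis*, 30(4):721–746, 1999.

[14] R. L. Jerrard and H. M. Soner. The Jacobian and the Ginzburg–Landau energy. *Calculus of Variations and Partial Differential Equations*, 14(2):151–191, 2002.

[15] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. In *SODA*, 2014.

[16] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 34(2), 2024.

[17] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

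[18] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1612.07386, 2016. Extended version of arXiv:1611.00128.

[19] E. Sandier. Lower bounds for the energy of unit vector fields and applications. *Journal of Functional Analysis*, 152(2):379–403, 1998.

[20] Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization*, 28(2):989–1016, 2018.
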